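\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hf}{\tfrac12}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{Probabilistic Systems with Memoryless Determined Objectives:\\
A Classification up to Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We classify, up to ties, the payoffs for which both players have pure
memoryless optimal strategies in all finite turn-based stochastic games.
Edges carry colors from a finite set, and a payoff is any bounded Borel
function of the color sequence. A payoff with this property is, almost surely
in every finite Markov chain, a discounted sum followed by a
prefix-independent payoff. Every threshold of the latter is decided by a
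priority list of tests. A test either compares a long-run average with~0, or
compares extremal cycle weights with~0 and a spectral radius with~1. A tie is
a case of equality, and we do not classify how ties are broken. Conversely,
every such list is realized by a memoryless determined objective, which we
build from limsup objectives on a logarithmic scale.
\end{abstract}

\section{Introduction}

In a \emph{turn-based stochastic game}, two players move a token on a finite
graph with colored edges. The owner of the current state selects an action,
and chance selects one of the edges of that action. Player~1 maximizes, and
player~2 minimizes, the expectation of a \emph{payoff}, which is a function of
the resulting sequence of colors. A payoff is \emph{memoryless determined} if,
on every such graph, both players can play optimally by fixing one action per
state.

The known examples include discounted sums \cite{Sha53}, long-run averages
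\cite{LL69}, parity objectives \cite{CJH04}, and priority mean payoffs, among
them \emph{limsup} and \emph{liminf} \cite{GZ07}. Their algorithmic theory
starts from this property. For instance, Chatterjee and Henzinger \cite{CH08}
place limsup and liminf games in NP $\cap$ coNP by guessing a memoryless
strategy and solving the Markov decision process (MDP) that remains. It is
natural to ask which other payoffs are memoryless determined.

In this paper we answer the question, up to ties, for all bounded Borel
payoffs over finitely many colors. We assume no continuity, and no
automata-theoretic or algebraic presentation. We first show that a memoryless
determined payoff agrees, almost surely in every finite Markov chain, with a
discounted sum followed by a prefix-independent payoff whose threshold sets
are memoryless determined (Theorem~\ref{thm:payoffs}). This leaves the main
case, a prefix-independent set $W$ of color sequences. The values of all games
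for $W$ are fixed once we know which strongly connected Markov chains
satisfy~$W$.

We prove that the colors can be arranged in a list of blocks and given real
weights, in such a way that the first block present in a chain decides
whether the chain satisfies $W$ (Theorem~\ref{thm:scheme}). There are only
three kinds of blocks. An \emph{average} block tests the sign of the mean
weight. An \emph{optimistic} block tests for a cycle of positive leading
weight, or for a spectral radius above~1. A \emph{pessimistic} block is the
dual of an optimistic one. The theorem is silent only when a test ends in
equality, as when a mean weight is exactly~0. Conversely, every list of blocks
comes from a memoryless determined objective (Theorem~\ref{thm:realize}).

The thresholds of limsup, liminf, parity and limit-average payoffs need
average blocks only. The other two kinds lead beyond this list. Their basic
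example is the objective
\[
\limsup_{n\to\infty}\; Q_n/\ln n>1,
\]
where $Q_n$ is the largest total weight of a segment of the play that ends at
time~$n$. As an application we obtain a classification with no exception for
ties. Suppose that a prefix-independent memoryless determined payoff on real
rewards equals the average on periodic sequences and commutes with adding a
constant. Then on strongly connected Markov chains it is the risk-sensitive
average for a single risk parameter $\theta\in[-\infty,\infty]$, and every
$\theta$ occurs (Theorem~\ref{thm:risk}).

The proof turns memoryless determinacy into a total preorder on probability
distributions over finite words, and reads the weights off this preorder. If
rare events are negligible for the preorder, we get an average block. If they
are not, we extend the preorder to measures of mass less than~1 and treat the
probability $\hf$ as one more color. The position of $\hf$ among the true
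colors determines the block.

\head{Related work.}
Sufficient conditions for memoryless optimality are given by Gimbert
\cite{Gim07} and by Gimbert and Kelmendi \cite{GK14}. Gimbert and Zielonka
reduce memoryless determinacy to one-player games \cite{GZ05,GZ16}. Necessary
and sufficient conditions, in the form of closure properties, appear in
\cite{GZ05} for deterministic games and in \cite{BORV21} for stochastic games;
they do not list the payoffs that satisfy them. Explicit descriptions are
known in other settings: for prefix-independent objectives on infinite
deterministic graphs \cite{CN06}, for a class of weighted averages
\cite{CDS11}, and for continuous payoffs \cite{Koz21}. The last work, by
Kozachinskiy, is closest to ours. It obtains discounted sums in the stochastic
case, and the first step of our Lemma~\ref{lem:discount} rests on the same
idea. A continuous prefix-independent payoff is constant, so our main case
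lies outside its scope. For finite deterministic graphs, Kozachinskiy
\cite{Koz22} constructs memoryless determined objectives from non-commutative
ordered groups, and conjectures that ordered groups account for all
prefix-independent ones on periodic sequences. His examples indicate why we
leave ties aside.

Several of our tools have earlier sources. Lemma~\ref{lem:confined} adapts the
end-component conversion of \cite{CH08}. Lemma~\ref{lem:holder} is a variant
of H\"older's theorem on ordered groups. The risk-sensitive average is due to
Howard and Matheson \cite{HM72}, and the logarithmic growth of $Q_n$ is
classical for uncontrolled processes \cite{Igl72,KD92}. Means, exponential
moments and extrema also appear together in the classifications of monotone
additive statistics \cite{MPST24} and of preordered semifields \cite{Fri21};
we do not use those results.

\section{Definitions}

We fix a finite nonempty set $C$ of colors. A real function on $C$ is extended
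to words and paths by summation, unless stated otherwise.

\head{Game graphs.}
A \emph{game graph} has finitely many states, each owned by player~1 or by
player~2. Every state has a finite nonempty set of \emph{actions}. An action
is a finite set of edges leaving that state, with positive real probabilities
$p(e)$ that sum to~1. Every edge has a target state and a color, and parallel
edges are allowed. Rewards on states, as in \cite{CH08}, are a special case,
but our hypothesis of memoryless determinacy refers to all edge-colored
graphs. In an \emph{MDP}, one player owns all states. In a \emph{Markov
chain}, every state has one action. A strongly connected Markov chain is a
\emph{recurrent chain}. Cycles are always simple.

\head{Plays and strategies.}
A \emph{play} is an infinite path. A \emph{strategy} maps each finite path
that ends in a state of its player to a distribution on the actions of that
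state. It is \emph{memoryless} if it always selects, with probability~1, the
same action at the same state. Strategies $\sigma,\pi$ of the two players and
an initial state $s$ define an expectation $\Exp_s^{\sigma,\pi}$ over color
sequences.

\head{Payoffs and objectives.}
A \emph{payoff} is a bounded Borel function $f:C^\omega\to\R$. An
\emph{objective} is a Borel set $W\subseteq C^\omega$, identified with its
indicator function. A payoff is \emph{prefix-independent} if
$f(c\omega)=f(\omega)$ for all $c\in C$ and $\omega\in C^\omega$. In a
recurrent chain $M$, such a payoff almost surely equals a constant $f(M)$, by
Kolmogorov's zero-one law for the excursions from a state. For an objective
$W$, we call $M$ \emph{winning} if $W(M)=1$ and \emph{losing} if $W(M)=0$.

\head{Spectral radii.}
For a recurrent chain $M$ and $\ell:C\to\R\cup\{-\infty\}$, let $A_\ell$ be
the matrix whose $(s,t)$ entry is the sum of $p(e)\exp(\ell(e))$ over the
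edges $e$ from $s$ to~$t$. We write $\rho_\ell(M)$ for its spectral radius.

\head{Blocks.}
A \emph{block} consists of a nonempty set $B\subseteq C$, weights
$w:B\to\R\setminus\{0\}$, and one of three kinds. We put $w=0$ outside~$B$. A
block accepts some recurrent chains and rejects others.
\begin{itemize}
\item An \emph{average} block accepts $M$ if the long-run average of $w$ in
$M$ is positive, and rejects $M$ if it is negative.

\item An \emph{optimistic} block also has a degree function
$\deg:B\to\{0,1,2,\dots\}$. Colors of positive degree are \emph{heavy}, and so
are the edges and cycles that carry them. The \emph{leading weight} of a heavy
cycle is the sum of $w$ over those of its edges that have the highest degree
on the cycle. Let $w^\circ$ be $-\infty$ on heavy colors and $w$ on all other
colors of~$C$. The block accepts $M$ if
\[
\text{some heavy cycle has positive leading weight, or }\rho_{w^\circ}(M)>1,
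\]
and it rejects $M$ if
\[
\text{all heavy cycles have negative leading weight, and }\rho_{w^\circ}(M)<1.
\]

\item A \emph{pessimistic} block also has a degree function. It accepts
(resp.\ rejects) $M$ if the optimistic block with the same degrees and with
weights $-w$ rejects (resp.\ accepts)~$M$.
\end{itemize}

\head{Schemes.}
A \emph{scheme} is a list of blocks whose color sets partition~$C$. Its
verdict on $M$ is that of the first block that has a color in~$M$. If this
block neither accepts nor rejects, then $M$ is a \emph{tie}. A
prefix-independent objective \emph{follows} the scheme if all accepted chains
are winning and all rejected chains are losing.

For example, let $r:C\to\R$ be a reward function. The objective
$\limsup r>t$ follows the scheme with two average blocks: first $\{r>t\}$ with
weight~$1$, then $\{r\le t\}$ with weight~$-1$ (an empty block is omitted).
Reversing the list gives $\liminf r>t$. A parity objective has one average
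block per priority. For a different example, let $C=\{a,b\}$ be one
pessimistic block, where $a$ has degree~1 and weight~1, and $b$ has degree~0
and weight $-\theta<0$. This block accepts a chain if the probability of $n$
consecutive $b$'s decays at an exponential rate greater than~$\theta$.

\head{Memoryless determinacy.}
A payoff $f$ is \emph{memoryless determined} if every game graph has
memoryless strategies $\sigma,\pi$ such that
\[
\Exp_s^{\sigma',\pi}[f]\le\Exp_s^{\sigma,\pi}[f]\le\Exp_s^{\sigma,\pi'}[f]
\]
for all states $s$ and all strategies $\sigma',\pi'$. Such strategies are
\emph{optimal}, and the middle term is the \emph{value} at~$s$.

\begin{theorem}[Gimbert and Zielonka \cite{GZ16}]\label{thm:lift}
If the condition above holds in all MDPs, of either player, then $f$ is
memoryless determined.
\end{theorem}

We recall the argument, since we allow parallel edges. Use induction on the
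number of actions of a game graph $G$ in which both players have a choice.
Split the actions of a player-1 state $s$ into two nonempty parts. This gives
games $G_0,G_1$ with optimal memoryless pairs $(\sigma_i,\pi_i)$. Fix $\pi_i$
in $G_i$, and glue disjoint copies of the two resulting MDPs at~$s$. An
optimal memoryless strategy of the glued MDP selects at $s$ an action of $G_0$,
say, and so never leaves copy~0 once it is there. Hence in $G$, player~2
concedes at most the value of $G_0$ by following $\pi_i$, where $i$ is the
part last used at $s$ (initially~0). So $G$ has the value of $G_0$, and
$\sigma_0$ guarantees it. The argument for player~2 is symmetric.

\section{The Classification of Memoryless Determined Objectives}

We first reduce general payoffs to prefix-independent objectives. The next
three subsections extract a scheme from such an objective. We then construct
an objective for every scheme, and finally state the results for payoffs. We
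begin with a remark showing that ties are boundary cases.

\begin{remark}
If $M$ is a tie, then adding any sufficiently small $\varepsilon>0$ to the
weights of the deciding block makes the block accept $M$, and subtracting
$\varepsilon$ makes it reject~$M$. This is clear for averages and for leading
weights. For the spectral radius, note that an irreducible component of
$A_{w^\circ}$ with radius~1 contains a color of the block. Otherwise it would
be stochastic, hence all of $M$, although $M$ has a color of the block. So its
radius increases strictly with the weights.
\end{remark}

\subsection{Basic results on MDPs}

\head{End components.}
An \emph{end component} of an MDP is a strongly connected sub-MDP, obtained by
keeping some states and some of their actions. Under every strategy, the edges
used infinitely often almost surely form an end component \cite{dA97}. Maximal
end components are disjoint. A \emph{recurrent class} is an end component with
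one action per state. Suppose that a prefix-independent property holds almost
surely in an end component $U$, for all strategies and initial states. Then in
the whole MDP it holds for almost all plays that eventually use only actions
of~$U$. To see this, condition on a finite path, and modify the strategy from
the first later time at which it selects an action outside~$U$.

\head{Confined payoffs.}
A prefix-independent payoff $g$ is \emph{confined} if in every MDP, under
every strategy and from every state, almost surely
\[
\min_M g(M)\le g\le\max_M g(M),
\]
where $M$ ranges over the recurrent classes of the MDP. It is immediate that
$g$ is confined if and only if all objectives $\{g>t\}$ are confined.

\head{Discounted extensions.}
Let $\lambda:C\to[0,1]$ and $C_0=\lambda^{-1}(1)$. Let $r:C\to\R$ vanish on
$C_0$, and let $g$ be a prefix-independent payoff over~$C_0$. Define
\[
F_{\lambda,r,g}(c_1c_2\dots)=
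\sum_{n\ge1}\lambda(c_1)\cdots\lambda(c_{n-1})\,r(c_n)
+\Big(\prod_{n\ge1}\lambda(c_n)\Big)\,g(\omega'),
\]
where $\omega'$ is any suffix that lies in $C_0^\omega$. If there is no such
suffix, the last term is~0. This function is bounded, and it equals $g$ when
$\lambda\equiv1$.

\begin{lemma}\label{lem:confined}
If $g$ is confined, then $F_{\lambda,r,g}$ is memoryless determined.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:lift} and symmetry, it suffices to treat a player-1 MDP.
Let each edge of color $c\notin C_0$ end the play with probability
$1-\lambda(c)$ and payment $r(c)/(1-\lambda(c))$, and let an endless play pay
$g$ of its tail. This preserves expectations. End components now use only
colors of~$C_0$. For a maximal end component $U$, let $\beta_U$ be the largest
$g(M)$ over the recurrent classes in~$U$. Almost every endless play eventually
uses only the actions of some $U$, and then pays at most~$\beta_U$.

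Consider the auxiliary MDP in which the player may also stop anywhere in $U$
and collect $\beta_U$, while endless plays pay a constant below all terminal
payments. An MDP with terminal rewards has an optimal memoryless strategy
$\tau$ \cite{FV97}. Let $v$ be the value function. The strategy $\tau$
terminates almost surely, because stopping is better than staying in a
recurrent class. The function $v$ is constant on each $U$ and is at least
$\beta_U$ there. Under any strategy of the original MDP, $v$ is a bounded
supermartingale whose limit is at least the payment. So no strategy earns more
than~$v$.

If $\tau$ stops somewhere in $U$, then $v=\beta_U$ on~$U$. On each such $U$,
replace $\tau$ by a memoryless strategy that stays in $U$, almost surely
reaches a best recurrent class of $U$, and remains in it. The resulting
memoryless strategy earns~$v$. \qed
\end{proof}

\begin{lemma}\label{lem:discount}
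Let $f$ be memoryless determined. There are $\lambda$, $r$ and a confined $g$
such that $f=F_{\lambda,r,g}$ almost surely, from every state of every Markov
chain. If $f$ is prefix-independent, then $f$ itself is confined.
\end{lemma}
\begin{proof}
Let $\cM$ be the convex set of laws on $C^\omega$ produced by Markov chains
with an initial state, and let $\Phi(\mu)=\int f\,d\mu$. We cannot have both
$\Phi(\mu)>\Phi(\nu)$ and $\Phi(c\mu)<\Phi(c\nu)$. Otherwise, take an MDP with
a state $s$ that chooses once between $\mu$ and $\nu$, and a state $s'$ with a
single edge, of color $c$, to~$s$. No memoryless strategy is optimal from both
states.

If $\Phi$ is constant, put $\lambda\equiv0$ and $r\equiv\Phi$. Otherwise,
consider the vector space of multiples of differences $\mu-\nu$. On it, the
linear form $\Phi(c\,\cdot)$ is nonnegative wherever $\Phi$ is positive, so it
is a nonnegative multiple of~$\Phi$. In both cases
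\begin{equation}\label{eq:affine}
\Phi(c\mu)=r(c)+\lambda(c)\Phi(\mu)\qquad(\mu\in\cM)
\end{equation}
with $\lambda(c)\ge0$. As $\Phi(c^n\mu)$ is bounded, we have $\lambda(c)\le1$,
and $r(c)=0$ if $\lambda(c)=1$.

In a Markov chain, let $\mu_s$ be the law from state $s$, and $s_n$ the state
after $n$ edges. By \eqref{eq:affine}, the conditional expectation of $f$
given the first $n$ edges is
\[
\sum_{i\le n}\lambda(c_1)\cdots\lambda(c_{i-1})\,r(c_i)
+\lambda(c_1)\cdots\lambda(c_n)\,\Phi(\mu_{s_n}).
\]
This martingale converges almost surely to~$f$. On a recurrent class over
$C_0$, the function $s\mapsto\Phi(\mu_s)$ is harmonic, hence constant, and $f$
almost surely equals this constant from every state of the class. Therefore
$f=F_{\lambda,r,g}$ almost surely, where
$g(c_1c_2\dots)=\limsup_n f(c_nc_{n+1}\dots)$.

Now take an MDP over $C_0$, and let $\beta=\max_M g(M)$. Every memoryless
strategy gives $f$ an expectation of at most~$\beta$. By \eqref{eq:affine}
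this remains true after attaching an initial path that spells any word of
$C_0^*$. By memoryless determinacy it then holds for all strategies. Thus,
under any strategy, the conditional expectation of $f$ given any finite path
is at most $\beta$, and so $f\le\beta$ almost surely. Applying this to the
continuations of the strategy gives $g\le\beta$ almost surely. The lower bound
is symmetric. For prefix-independent $f$ we may take $\lambda\equiv1$ and
$r\equiv0$ in \eqref{eq:affine}, and then $g=f$. \qed
\end{proof}

In particular, a prefix-independent payoff is memoryless determined if and
only if it is confined.

\subsection{An order on random words}

Until the end of Subsection~\ref{sec:opt}, we fix a confined objective~$W$.

\head{Rational distributions.}
A \emph{generator} is a finite Markov chain whose edges are labeled by words.
It has a start state, from which all states are reachable, and a distinct
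terminal state, which is reachable from all states. Edges into the terminal
state are \emph{final}. The law of the word emitted until termination is a
\emph{rational distribution}. The set $\cD$ of rational distributions is
closed under mixtures, and under products (concatenation of independent
samples). It does not grow if labels may themselves be elements of $\cD$,
sampled afresh at each use. We identify a word with its point mass, and write
$1$ for the empty word.

If $\mu\neq1$, an infinite concatenation of independent samples of $\mu$ lies
in $W$ with probability 1 or~0. Accordingly $\mu$ is \emph{winning} or
\emph{losing}; this is the \emph{sign} of~$\mu$. We fix the sign of $1$
arbitrarily. A \emph{labeled chain} is a strongly connected Markov chain with
labels in~$\cD$. Its sign is that of the law of the word emitted between two
consecutive visits to a state. By prefix independence the choice of state is
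irrelevant. In particular, $\mu\nu$ and $\nu\mu$ have the same sign.

We use two constructions. \emph{Closing} a generator means redirecting its
final edges to its start state; the result has the sign of the generated law.
The \emph{$t$-step version} of a chain or generator has one edge for each path
of length $t$, and for each shorter path that terminates. We keep only the
states reachable from the start state (in a chain, from any chosen state). The
emitted word is unchanged.

\begin{lemma}\label{lem:switch}
A labeled chain is winning if either of the following holds.
\begin{enumerate}
\item At every state, the law of the word emitted in one step is winning.
\item No label gives mass to the empty word, and the product of the labels
around every cycle is winning.
\end{enumerate}
The same is true with ``losing'' in place of ``winning''.
\end{lemma}
\begin{proof}
A rational distribution without mass on the empty word has a generator labeled
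by single colors, with no edge into its start state: eliminate silent moves,
subdivide edges, and copy the start state. For (2), replace each edge of the
chain by such a generator, and let a player select the edge. The recurrent
classes of this MDP correspond to the cycles of the chain, and a randomized
strategy reproduces the chain. The claim follows because $W$ is confined.

For (1), let $\mu_s$ be the one-step law at~$s$. The claim is trivial if all
$\mu_s$ equal~$1$. For $\mu_s\ne1$, let $\mu'_s$ be $\mu_s$ conditioned on
nonempty words; it has the sign of~$\mu_s$. Take generators for these
$\mu'_s$, and merge all their start and terminal states into one state, where
a player selects a generator. The recurrent classes have the signs of
the~$\mu'_s$. The player can reproduce the output of the chain as follows. She
keeps a simulated state $s$, and tosses a coin to decide whether the next word
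is empty. If it is not, she runs the generator of~$\mu'_s$. She then draws the
next simulated state from its conditional law given the word. For each outcome
of her coins this is a strategy, so the claim again follows because $W$ is
confined. \qed
\end{proof}

By part (1), applied to a cycle of two states, a product of two distributions
of the same sign has that sign. For $\mu,\nu\in\cD$, define
\[
\mu\le\nu\quad\text{iff}\quad
\text{for all }\kappa\in\cD,\text{ if }\mu\kappa\text{ is winning then }
\nu\kappa\text{ is winning.}
\]
We call a monoid \emph{signed} if it has a total preorder, each element is
either winning or losing, and the following hold.
\begin{itemize}
\item[(S1)] Multiplication is monotone in both arguments, and every element
above a winning element is winning.
\item[(S2)] Winning elements are $\ge1$, and losing elements are $\le1$.
\item[(S3)] The elements $xy$ and $yx$ have the same sign.
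\end{itemize}

\begin{lemma}\label{lem:order}
The monoid $\cD$ is signed. Replacing a label of a generator by a larger one
does not decrease the generated law. In particular, mixtures are monotone in
each component.
\end{lemma}
\begin{proof}
If $\mu$ and $\nu$ are incomparable, there are $\kappa_1,\kappa_2$ such that
$\mu\kappa_1$ and $\nu\kappa_2$ are winning while $\kappa_1\nu$ and
$\kappa_2\mu$ are losing. Then $\mu\kappa_1\nu\kappa_2$ is winning and its
cyclic shift $\kappa_1\nu\kappa_2\mu$ is losing, a contradiction.

Suppose that an edge of a labeled chain has label~$\mu$. The chain has the
sign of $\mu\kappa$, where $\kappa$ is the law of the word emitted between two
consecutive uses of the edge. As $\kappa$ does not depend on $\mu$, raising
the label keeps a winning chain winning. To compare two generators against a
given $\kappa$, add an edge labeled $\kappa$ from the terminal state to the
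start state. This proves the claim on generators, of which products and
mixtures are special cases. Taking $\kappa=1$ completes (S1). Property (S2)
restates the fact on products of equal sign, and (S3) was noted above. \qed
\end{proof}

In a signed monoid, $x^n$ has the sign of $x$ for $n\ge1$. Also, if $xy\le yx$
and $u$ is any product of $i$ copies of $x$ and $j$ copies of $y$, then
exchanging adjacent factors gives
\begin{equation}\label{eq:sort}
x^iy^j\le u\le y^jx^i.
\end{equation}
By (S3), the sign of $u$ therefore depends only on $i$ and~$j$.

\begin{lemma}\label{lem:holder}
Let $X$ be a finite subset of a signed monoid, with a greatest element $a$
that is winning and a least element $b$ that is losing. There is a function
$w:X\to\R$, not identically zero, with the following property. For every $n$
there is $K$ such that, for all words $u\in X^*$,
\[
w(u)\ge K\ \Rightarrow\ u\ge a^n,\qquad
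w(u)\le-K\ \Rightarrow\ u\le b^n.
\]
In particular, $u$ is winning if $w(u)>0$, and losing if $w(u)<0$.
\end{lemma}
\begin{proof}
The last assertion follows from the first by taking powers of~$u$.

Suppose that $ab^j$ is winning for all~$j$. Let $w(a)=1$ and $w=0$ elsewhere.
If $u$ has $i>n$ letters $a$ and $j$ other letters, then by \eqref{eq:sort} it
is at least $a^ib^j$ or $b^ja^i$. Both are at least $a^{i-1}\ge a^n$. The case
where $ba^j$ is losing for all $j$ is symmetric.

Assume that neither case occurs. The sign of a nonempty word with $i$ letters
$a$ and $j$ letters $b$ depends only on $i/j$, as we see by taking powers. It
is monotone in this ratio, and by assumption it changes at some
$\gamma\in(0,\infty)$. On $\{a,b\}^*$ put $v=i-\gamma j$, and let
$\Delta=\max(1,\gamma)$. If $v(y')>v(y)+\Delta$, then some power $z$ of $a$ or
of $b$ has $v(yz)<0<v(y'z)$, so $yz$ is losing and $y'z$ is winning. Hence
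\[
y'\le y\ \Rightarrow\ v(y')\le v(y)+\Delta\qquad(y,y'\in\{a,b\}^*).
\]
Every $x\in X^*$ lies between two consecutive terms $x^-$ and $x^+$ of the
sequence $\dots\le b^2\le b\le1\le a\le a^2\le\dots$. Put $\varphi(x)=v(x^-)$.
If $y\le x\le y'$ with $y,y'\in\{a,b\}^*$, then $y\le x^+$ and $x^-\le y'$,
whence
\[
v(y)-2\Delta\le\varphi(x)\le v(y')+\Delta.
\]
It follows that $x_1\le x_2$ implies $\varphi(x_1)\le\varphi(x_2)+2\Delta$.
Since $x_1^-x_2^-\le x_1x_2\le x_1^+x_2^+$, it also follows that
$|\varphi(x_1x_2)-\varphi(x_1)-\varphi(x_2)|\le3\Delta$. So
$w(x)=\lim_n\varphi(x^n)/n$ exists and is monotone, with $w(a)=1$ and
$w(b)=-\gamma$. By \eqref{eq:sort}, $(x_1x_2)^n$ lies between $x_1^nx_2^n$ and
$x_2^nx_1^n$, so $w$ is additive. As the preorder is total, $w(u)>n$ implies
$u\ge a^n$, and $w(u)<-\gamma n$ implies $u\le b^n$. \qed
\end{proof}

\subsection{Objectives with an average block}

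We call a block \emph{sound} if all recurrent chains that it accepts are
winning and all that it rejects are losing. Our task is to find one sound
block. If all colors have the same sign, then so do their mixtures, and by
Lemma~\ref{lem:switch} so do all recurrent chains. In this case the average
block on $C$ with constant weight $1$ or $-1$ is sound.

From now on, let $a$ be a greatest color and $b$ a least color, with $a$
winning and $b$ losing. We distinguish the following two conditions, which are
exchanged when $W$ is replaced by its complement.
\begin{itemize}
\item[(O)] There are $k,N\ge1$ such that $ab^k$ is losing, and
$\hf a^N+\hf b^n$ is winning for all $n\ge1$.
\item[(P)] There are $k,N\ge1$ such that $ba^k$ is winning, and
$\hf b^N+\hf a^n$ is losing for all $n\ge1$.
\end{itemize}

\begin{lemma}\label{lem:average}
If neither {\rm(O)} nor {\rm(P)} holds, then there is a sound average block.
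\end{lemma}
\begin{proof}
Take $w$ from Lemma~\ref{lem:holder} for $X=C$, and let $B$ be its support. By
symmetry it suffices to show that a recurrent chain $M$ with positive average
is winning. Some color $c$ has $w(c)>0$. So $bc^k$, and hence $ba^k$, is
winning for large~$k$.

By the large deviation bound for finite Markov chains \cite{DZ98}, there are
$\delta,\eta>0$ such that, for all large $t$ and from every state, the first
$t$ colors have weight below $\delta t$ with probability at most
$e^{-\eta t}$. Fix $N$ with $e^{-\eta N}\le\hf$. Since (P) fails, there is $n$
such that $\hf b^N+\hf a^n$ is winning. Put
\[
\nu_j=2^{-j}b^{Nj}+(1-2^{-j})a^n .
\]
We have $\hf b^{N(j+1)}+\hf a^n\ge b^{Nj}\nu_1\ge b^{Nj}$. Mixing both ends
with $a^n$ gives $\nu_{j+1}\ge\nu_j$. So $\nu_j$ is winning for all $j\ge1$,
with the same~$n$.

Let $K$ correspond to $n$ in Lemma~\ref{lem:holder}, and take $t=Nj$ large,
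with $\delta t\ge K$. From every state, the word of the first $t$ colors is
always $\ge b^t$, and it is $\ge a^n$ with probability at least $1-2^{-j}$.
Its law is therefore $\ge\nu_j$, and is winning. By Lemma~\ref{lem:switch}(1),
the $t$-step version of $M$ is winning. \qed
\end{proof}

\subsection{Objectives with an optimistic or pessimistic block}\label{sec:opt}

We now assume (O), and fix its constants $k$ and~$N$.

\head{Informal description of the construction.}
Under (O), an arbitrarily bad outcome of probability $\hf$ can be offset by a
fixed good outcome. We may then regard the probability of very bad outcomes as
mass that is simply missing. We apply Lemma~\ref{lem:holder} to the colors
together with the number~$\hf$. If $\hf$ receives weight zero, the colors of
nonzero weight outweigh every probability. We declare them heavy, remove them,
and repeat. If $\hf$ receives a nonzero weight, then weights can be traded
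against logarithms of probabilities, and this produces the spectral radius.

\head{Measures with missing mass.}
Let $\cS$ be the monoid of finitely supported nonnegative measures $\mu$ on
$C^*$ with total mass $|\mu|\le1$. A number $q\in[0,1]$ is identified with the
central element $q\cdot1$. For $n\ge1$ put
\[
\mu^{[n]}=\mu+(1-|\mu|)\,b^n\in\cD .
\]
This sequence is nonincreasing. We call $\mu$ winning if all $\mu^{[n]}$ are
winning, and losing otherwise. We write $\mu\le\nu$ if for every $n$ there is
$n'$ with $\mu^{[n']}\le\nu^{[n]}$. For measures of mass~1, these notions agree
with those of~$\cD$.

We need one estimate. Suppose that $x_n\in\cD$ is obtained from $\mu$ by
placing the missing mass on words of the form $b^{2n}$ or $ub^nu'$, where the
lengths of $u$ and $u'$ sum to at most~$R$. Since $ab^k\le1$ and $b^ka\le1$,
these words lie between $b^{2n+R}$ and $b^{n-kR}$. Hence
\begin{equation}\label{eq:sandwich}
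\mu^{[2n+R]}\le x_n\le\mu^{[n-kR]}\qquad(n>kR).
\end{equation}

\begin{lemma}\label{lem:sub}
The monoid $\cS$ is signed, and its mixtures are monotone. If
$\mu(u)\le\nu(u)$ for all words $u$, then $\mu\le\nu$. The element $\hf$ is
losing, and $\hf a^N$ is winning.
\end{lemma}
\begin{proof}
The definitions of order and sign make sense for all nonincreasing sequences
in~$\cD$. With termwise operations, these sequences form a signed monoid with
monotone mixtures. The map $\mu\mapsto(\mu^{[n]})_n$ preserves mixtures. By
\eqref{eq:sandwich}, each of the sequences $(\mu\nu)^{[n]}$ and
$\mu^{[n]}\nu^{[n]}$ is below the other, so the map preserves products up to
equivalence. This proves the first sentence. The second holds because every
word is $\ge b^n$ for large~$n$. Finally, $\hf\cdot1+\hf b^n$ has the sign of
$b$, and $\hf a^N$ is winning by~(O). \qed
\end{proof}

\head{Construction of the block.}
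Let $C_1=C$, and perform the following steps for $i=1,2,\dots$.
\begin{enumerate}
\item If $\hf z$ is losing for all $z\in C_i^*$, put $w=0$ on $C_i$ and stop.
\item Otherwise, fix $z_i\in C_i^*$ such that $\hf z_i$ is winning. Some color
of $C_i$ is then winning, so Lemma~\ref{lem:holder} applies to the subset
$C_i\cup\{\hf\}$ of~$\cS$. It gives a function $w_i$, and $w_i(\hf)\le0$
because $\hf$ is losing.
\item If $w_i(\hf)<0$, rescale $w_i$ so that $w_i(\hf)=-\ln2$, put $w=w_i$ on
$C_i$, and stop.
\item Otherwise the set $L_i=\{c\in C_i\mid w_i(c)\ne0\}$ is nonempty. Put
$w=w_i$ on $L_i$, and continue with $C_{i+1}=C_i\setminus L_i$.
\end{enumerate}
The procedure stops at some index $d+1$, at the latest when no colors remain.
Let $D=C_{d+1}$. Let $B$ be the support of~$w$. Give degree $d+1-i$ to the
colors of $L_i$, and degree~0 to those of $B\cap D$. The set $B$ is nonempty:
if $d=0$, then we stop in step~3 with $w(a)>0$, because $\hf a^N$ is winning.
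We have defined an optimistic block whose heavy colors are those outside~$D$.
The next four lemmas show that it is sound.

For $\mu\in\cS$ supported on $D^*$, let $\|\mu\|=\sum_u\mu(u)e^{w(u)}$. This
quantity is multiplicative.

\begin{lemma}\label{lem:norm}
Let $\mu\in\cS$ be supported on~$D^*$. If $\|\mu\|>1$, then $\mu$ is winning.
If $\|\mu\|<1$, then $\mu$ is losing.
\end{lemma}
\begin{proof}
We may assume $\mu\ne0$. If the procedure stopped in step~1, then
$\|\mu\|=|\mu|\le1$. When $|\mu|<1$, some power $\mu^t$ has mass at
most~$\hf$. So $\mu^t\le\hf u$, for a greatest word $u$ of its support, and
$\hf u$ is losing.

Suppose that the procedure stopped in step~3. Write $w$ for $w_{d+1}$ and $z$
for~$z_{d+1}$. Split $\mu^t$ into nonzero pieces according to the number of
occurrences of each color. There are $T=t^{O(1)}$ pieces. A piece $\nu$ with
$2^{-j-1}<|\nu|\le2^{-j}$ satisfies
\[
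2^{-j-1}u\le\nu\le2^{-j}u',
\]
where $u$ and $u'$ are a least and a greatest word of its support. Both bounds
are words over $D\cup\{\hf\}$, and their weights are within $\ln2$ of
$\ln\|\nu\|$.

If $\|\mu\|>1$, then for large $t$ some piece has
$\|\nu\|\ge\|\mu\|^t/T>2$. Its lower bound has positive weight and is winning.
Hence $\mu^t\ge\nu$ is winning.

If $\|\mu\|<1$, let $m=\lceil\log_2T\rceil$. Then $2^{-m}\mu^t$ is a mixture of
the pieces and the zero measure. So it is at most some word $x$ over
$D\cup\{\hf\}$ with $w(x)\le t\ln\|\mu\|+\ln2$. Since $\hf z\ge1$,
\[
\mu^t\le(\hf z)^m\mu^t\le z^mx .
\]
As $m=O(\log t)$, the right side has negative weight for large $t$, and is
losing. \qed
\end{proof}

\begin{lemma}\label{lem:accept}
Every recurrent chain accepted by the block is winning.
\end{lemma}
\begin{proof}
We first show that every $\kappa\in\cD$ is $\ge b^n$ for some~$n$. By passing
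to a $t$-step version, we may assume that $\kappa$ has a generator in which
the final edges at each nonterminal state $s$ have total probability
$q_s\ge2^{-j}$, for some $j\ge1$. Let $R\ge1$ bound the lengths of the labels.
Relabel the final edges by $1$ and all other edges by $b^R$, and let $\kappa'$
be the new law. Then $\kappa\ge\kappa'b^R$.

The element $q_sa^{Nj}\ge(\hf a^N)^j$ of $\cS$ is winning, so
$q_sa^{Nj}+(1-q_s)b^R$ is winning. Label the final edges by $a^{Nj}$ and close
the generator. Lemma~\ref{lem:switch}(1) shows that $\kappa'a^{Nj}$ is
winning. But $b^{kNj}a^{Nj}$ is losing. Hence $\kappa'\ge b^{kNj}$, which
proves the assertion.

Now let $M$ be accepted. We find a state $s$ and a set of closed paths at $s$,
of a common length $t$, whose probabilities and colors define a winning
element $\mu\in\cS$. Suppose that a heavy cycle has positive leading weight.
Then its word $u$ lies in some $C_i^*$ with $i\le d$ and $w_i(u)>0$. Since
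$w_i(\hf)=0$, every $2^{-j}u$ is winning, so this one cycle suffices. Suppose
instead that $\rho_{w^\circ}(M)>1$. Then $A_{w^\circ}^t(s,s)>1$ for some $s$
and~$t$. We take all closed paths of length $t$ at $s$ with colors in $D$, and
apply Lemma~\ref{lem:norm}.

In the $t$-step version of $M$, the law of the word between two visits to $s$
is $\mu+(1-|\mu|)\kappa$ for some $\kappa\in\cD$. It is $\ge\mu^{[n]}$ for
some $n$, and so it is winning. \qed
\end{proof}

For rejected chains we must bound the arbitrarily long stretches between heavy
edges. We call $\kappa\in\cD$ \emph{subcritical} if it has a generator with
labels in $D^*$ whose matrix on the nonterminal states, formed with the edge
weights $p(e)\exp(w(e))$, has spectral radius below~1. Powers of a subcritical
distribution are subcritical, because concatenating generators gives a
block-triangular matrix.

\begin{lemma}\label{lem:subcritical}
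For every subcritical $\kappa$ there is $j\ge1$ such that $\kappa\le y$ for
all words $y$ for which $2^{-j}y$ is winning.
\end{lemma}
\begin{proof}
In a $t$-step version of the generator, let $\alpha_s,\beta_s\in\cS$ be the
measures defined by the nonfinal and the final edges at~$s$. Choose $t$ so
that all $\|\alpha_s\|<\hf$, and then $j$ so that all
$2^{-j}\|\beta_s\|<\hf$. By Lemma~\ref{lem:norm}, each $\alpha_s+2^{-j}\beta_s$
is losing. Let $\xi_n=2^{-j}\cdot1+(1-2^{-j})b^n$. By \eqref{eq:sandwich},
each $\alpha_s+\beta_s\xi_n$ is losing for large~$n$. Append $\xi_n$ to the
final labels and close the generator. By Lemma~\ref{lem:switch}(1),
$\kappa\xi_n$ is losing for large~$n$. If $2^{-j}y$ is winning, then $y\xi_n$
is winning for large $n$, again by \eqref{eq:sandwich}. So $y\le\kappa$ fails,
and $\kappa\le y$. \qed
\end{proof}

\begin{lemma}\label{lem:reject}
Every recurrent chain rejected by the block is losing.
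\end{lemma}
\begin{proof}
Let $M$ be rejected. Suppose first that $M$ has no heavy edge. For large $t$,
all row sums of $A_{w^\circ}^t$ are below~1. By Lemmas~\ref{lem:norm} and
\ref{lem:switch}(1), the $t$-step version of $M$ is losing.

Otherwise we form a labeled chain $M'$ whose states are the heavy edges
of~$M$. It moves from $e$ to $e'$ with the probability that $e'$ is the next
heavy edge after~$e$. The label is $\kappa c$, where $c$ is the color of $e'$
and $\kappa$ is the conditional law of the word between $e$ and~$e'$. The
chains $M$ and $M'$ have the same sign. Each such $\kappa$ is subcritical.
Indeed, let $h(s)$ be the probability that $e'$ is the first heavy edge taken
from~$s$. Conditioning deletes the states with $h=0$, and multiplies the
probability of a non-heavy edge from $s$ to $s'$ by $h(s')/h(s)$. So the
matrix of $\kappa$ is similar to a principal submatrix of~$A_{w^\circ}$.

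By Lemma~\ref{lem:switch}(2), it suffices to show that the product
$x=\kappa_1c_1\cdots\kappa_mc_m$ around a cycle of $M'$ is losing. Let $i$ be
least such that $L_i$ contains one of $c_1,\dots,c_m$. These are the heavy
colors along a closed path of $M$, which we decompose into cycles. On a cycle
that meets $L_i$, the sum of $w_i$ is the leading weight, which is negative.
On the other cycles it is zero. Hence $w_i(c_1\cdots c_m)<0$.

We claim that there are words $y_n\in C_i^*$, with $w_i(y_n)$ bounded above,
such that $\kappa_l^n\le y_n$ for all $l$ and~$n$. If some color $c\in C_i$
has $w_i(c)>0$, then every $2^{-j}c$ is winning, and by
Lemma~\ref{lem:subcritical} we can take $y_n=c$. Otherwise $w_i\le0$
on~$C_i^*$. In that case we take $y_n=z_i^j$ for $j$ large, which works by
Lemma~\ref{lem:subcritical} because $2^{-j}z_i^j$ is winning.

By repeated use of \eqref{eq:sort}, $x^n$ is at most the product, in some
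order, of the $2m$ factors $\kappa_l^n$ and~$c_l^n$. So $x^n$ is at most a
word over $C_i$ of $w_i$-weight $n\,w_i(c_1\cdots c_m)+m\,w_i(y_n)$. This is
negative for large $n$, and therefore $x$ is losing. \qed
\end{proof}

Thus (O) gives a sound optimistic block. If (P) holds, the complement of $W$
is confined and satisfies (O). Negating the weights of its block gives a sound
pessimistic block for~$W$. Together with Lemma~\ref{lem:average}, we have a
sound block $B$ in every case. If $B\ne C$, the restriction of $W$ to the
colors $C\setminus B$ is again confined, and we continue by induction. With
Lemma~\ref{lem:discount}, we obtain our main result.

\begin{theorem}\label{thm:scheme}
Every memoryless determined prefix-independent Borel objective over a finite
set of colors follows a scheme.
\end{theorem}

\subsection{Limsup objectives for all schemes}

For $\ell:C\to\R$ and a color sequence $c_1c_2\dots$, let
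$Q_n=\max_{0\le i\le n}\ell(c_{i+1}\cdots c_n)$. Define
\[
V_\ell=\{c_1c_2\dots\mid\limsup_{n\to\infty}Q_n/\ln n>1\}.
\]
This objective is Borel and prefix-independent. For $B\subseteq C$, the
\emph{$B$-subsequence} of a play is obtained by deleting all colors
outside~$B$.

\begin{lemma}\label{lem:burst}
Let $G$ be a strongly connected MDP, and let $\ell$ vanish outside~$B$. The
following hold under every strategy and from every state.
\begin{enumerate}
\item If $\rho_\ell(M)\le1$ for all recurrent classes $M$ with a color in $B$,
then almost surely the $B$-subsequence is finite or lies outside~$V_\ell$.
\item If $\rho_\ell(M)>1$ for all recurrent classes $M$ with a color in $B$,
then almost surely the $B$-subsequence is finite or lies in~$V_\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Recurrent classes without a color in $B$ have $\rho_\ell=1$. For an action
$\alpha$ and a function $h$ on states, put
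$T^\ell_\alpha h=\sum_{e\in\alpha}p(e)\exp(\ell(e))\,h(\mathrm{target}(e))$.
Below, $Q_n$ refers to the $B$-subsequence.

(1) Let $Th(s)$ be the maximum of $T^\ell_\alpha h$ over the actions of~$s$.
Brouwer's theorem, applied to the normalization of $h\mapsto h+Th$ on the
simplex, gives a nonzero $h\ge0$ with $Th=\chi h$. The zero set of $h$ is
closed under edges, so it is empty. A memoryless strategy that attains the
maxima has a recurrent class on which $h$ is a positive eigenvector. Hence
$\chi\le1$. So $e^{\ell(c_1\cdots c_n)}h(s_n)$ is a nonnegative
supermartingale under every strategy.

Let $R_i$ be the supremum of the weights of the segments that begin just after
the $i$-th color of $B$ (for $i=0$, at the start of the play), with $R_i=0$ if
there is no such color. By the maximal inequality,
$\Pr(R_i>x)\le e^{-x}\max h/\min h$. So almost surely all $R_i$ are finite.
By Borel--Cantelli, for each $\delta>0$ we have $R_i\le(1+\delta)\ln i$ for
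all large~$i$. Since $Q_n\le\max_{i\le n}R_i$, the claim follows.

(2) There are finitely many recurrent classes. So we can choose $0<\theta<1$
and $\eta>0$ such that $\ell'=\theta\ell-\eta\mathbf 1_B$ satisfies
$\rho_{\ell'}(M)\ge1$ for all of them. Now let $Th(s)$ be the minimum of
$T^{\ell'}_\alpha h$ over the actions of~$s$. The positive functions
$h_0=\mathbf 1$ and $h_{n+1}=\min(\mathbf 1,Th_n)$ decrease to a function $h$
with $h=\min(\mathbf 1,Th)$.

We show that $Z=\{h=0\}$ is empty. Suppose not. Every state of $Z$ has an
action that stays in~$Z$. For its other actions, $T^{\ell'}_\alpha h_n$ is
bounded away from~0. So for large $n$ we have $h_{n+1}=T_Zh_n$ on $Z$, where
$T_Z$ minimizes over the actions that stay in~$Z$. It follows that
$T_Z^n\mathbf 1\to0$, and so $T_Z^m\mathbf 1\le\chi^m\mathbf 1$ for some
$m\ge1$ and $0<\chi<1$. The positive function
$y=\min_{0\le j<m}\chi^{-j}T_Z^j\mathbf 1$ satisfies $T_Zy\le\chi y$. A
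memoryless strategy that attains the minima in $T_Zy$ has a recurrent class
with $\rho_{\ell'}\le\chi$, a contradiction.

Thus $q=\min h>0$, and $Y_n=e^{\ell'(c_1\cdots c_n)}h(s_n)$ is a submartingale
under every strategy. A \emph{trial} of height $x>0$ runs until its
$\ell$-weight is at least $x$, or until it has seen
$J=\lceil(\theta x+\ln(2/q))/\eta\rceil$ colors of~$B$. It \emph{fails} if it
ends with weight below~$x$. Count $Y$ from the start of the trial, and let
$L=\max|\ell|$. Throughout the trial $Y\le e^{\theta(x+L)}$, and at a failure
$Y\le e^{\theta x-\eta J}\le q/2$. Since $Y_0\ge q$, optional stopping gives
\[
\Pr(\text{the trial does not fail})\ge\tfrac q2\,e^{-\theta L}e^{-\theta x}.
\]
Run consecutive trials $i=2,3,\dots$ of heights $(\ln i)/\theta$. A trial that
never starts or never ends does not fail. Given the past, trial $i$ avoids
failure with probability $\Omega(1/i)$. By the conditional Borel--Cantelli
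lemma, almost surely infinitely many trials do not fail. If the
$B$-subsequence is infinite, then all trials end, and trial $i$ ends at an
index $n=O(i\ln i)$ of that subsequence. If it does not fail, then
$Q_n\ge(\ln i)/\theta$. Hence $\limsup_nQ_n/\ln n\ge1/\theta>1$. \qed
\end{proof}

\head{Construction of the objective.}
For an average block put $\ell_j=w/j$. For an optimistic block put
$\ell_j(c)=j^{\deg(c)}w(c)$ on $B$, and $\ell_j=0$ elsewhere. In both cases,
let $V_B$ be the set of sequences in $B^\omega$ that lie in $V_{\ell_j}$ for
all large~$j$. For a pessimistic block, let $V_B$ be the complement in
$B^\omega$ of the set defined for the optimistic block with weights~$-w$.
Given a scheme, let $W$ consist of the sequences whose $B$-subsequence lies in
$V_B$, where $B$ is the first block that occurs infinitely often.

\begin{theorem}\label{thm:realize}
Every scheme is followed by a memoryless determined prefix-independent Borel
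objective.
\end{theorem}
\begin{proof}
The objective $W$ just constructed is Borel and prefix-independent. We discuss
average and optimistic blocks; pessimistic ones follow by complementation.

Let $M$ be a recurrent chain whose first block is~$B$. The truth value of
$\rho_{\ell_j}(M)>1$ is eventually constant in~$j$. Indeed, a nonnegative
matrix $A$ has spectral radius at most~1 if and only if all principal minors
of $I-A$ are nonnegative \cite{BP94}. Here each minor is an entire function of
$1/j$, or a real linear combination of exponentials of real polynomials
in~$j$. In both cases its sign is eventually constant. By
Lemma~\ref{lem:burst}, applied to $M$ itself, $M$ is winning if and only if
$\rho_{\ell_j}(M)>1$ for all large~$j$.

For an average block, $j\ln\rho_{\ell_j}(M)$ tends to the long-run average of
$w$, so the verdict is correct. For an optimistic block, consider the product
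of $p(e)\exp(\ell_j(e))$ around a heavy cycle. It tends to $\infty$ if the
leading weight is positive, and then $\rho_{\ell_j}(M)\to\infty$. Moreover
$\rho_{\ell_j}(M)\ge\rho_{w^\circ}(M)$ always holds. So accepted chains are
winning. In a rejected chain, the products around all heavy cycles tend to~0.
The coefficients of a characteristic polynomial are polynomials in the cycle
products, so $\rho_{\ell_j}(M)\to\rho_{w^\circ}(M)<1$. Thus $W$ follows the
scheme.

It remains to show that $W$ is confined. Take an MDP whose recurrent classes
are all winning, or all losing. Let $U$ be an end component, and let $B$ be
its first block. Then $B$ is also the first block of every recurrent class of
$U$ that has a color in~$B$. So for all large $j$, the corresponding part of
Lemma~\ref{lem:burst} applies to $U$ and~$\ell_j$. Hence almost all plays
whose infinitely repeated edges form $U$ are in $W$, respectively outside~$W$.
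Lemma~\ref{lem:confined} completes the proof. \qed
\end{proof}

\subsection{Games with memoryless determined payoffs}

We now combine the results for real-valued payoffs.

\begin{theorem}\label{thm:payoffs}
Let $C$ be finite.
\begin{enumerate}
\item Every memoryless determined bounded Borel payoff equals some
$F_{\lambda,r,g}$ almost surely in all finite Markov chains, where each
objective $\{g>t\}$ over $C_0$ is memoryless determined and follows a scheme.
\item Conversely, let $W_t$ be memoryless determined prefix-independent
objectives over $C_0$, indexed by the rationals of a bounded interval~$I$.
Suppose that every recurrent chain that is winning for $W_t$ is winning for
all $W_{t'}$ with $t'<t$. Let $g(\omega)=\sup\{t\mid\omega\in W_t\}$, with
$\sup\emptyset=\inf I$. Then every $F_{\lambda,r,g}$ is memoryless determined.
\end{enumerate}
\end{theorem}
\begin{proof}
For (1), Lemma~\ref{lem:discount} gives a confined~$g$. Its threshold sets are
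confined, so Lemma~\ref{lem:confined} and Theorem~\ref{thm:scheme} apply to
them. For (2), take an MDP in which $g(M)\in[\alpha,\beta]$ for all recurrent
classes. These classes are all winning for $W_t$ if $t<\alpha$, and all losing
if $t>\beta$. As each $W_t$ is confined, almost surely $g\in[\alpha,\beta]$.
So $g$ is confined, and Lemma~\ref{lem:confined} applies. \qed
\end{proof}

Finally we treat a class of payoffs for which ties play no role. Let the
colors be real numbers, and let $r$ be the identity. The \emph{risk-sensitive
average} of a recurrent chain is
\[
K_\theta(M)=\tfrac1\theta\ln\rho_{\theta r}(M)\qquad(\theta\in\R\setminus\{0\}).
\]
Its limits $K_0$, $K_\infty$ and $K_{-\infty}$ are the long-run average, the
largest cycle mean, and the smallest cycle mean. We call a function $f$, defined
on the real sequences with finitely many distinct terms, a \emph{memoryless
mean} if it satisfies the following conditions:
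\begin{itemize}
\item over each finite set of colors, $f$ is a memoryless determined
prefix-independent payoff;
\item on a periodic sequence, $f$ is the average of the period;
\item adding a constant to all terms adds the same constant to~$f$.
\end{itemize}

\begin{theorem}\label{thm:risk}
For every memoryless mean $f$ there is a unique $\theta\in[-\infty,\infty]$
such that $f(M)=K_\theta(M)$ for all recurrent chains~$M$. Every
$\theta\in[-\infty,\infty]$ occurs.
\end{theorem}
\begin{proof}
Let $C\subseteq\R\setminus\{0\}$ be finite, with $\pm1\in C$. By
Theorem~\ref{thm:scheme}, the objective $\{f>0\}$ over $C$ follows a scheme.
Let $w'$ be the weight function of its first block, restricted to the colors
of highest degree (all its colors, for an average block), and zero elsewhere.
A deterministic cycle that spells $u$ is accepted if $w'(u)>0$ and rejected if
$w'(u)<0$. So the linear forms $w'$ and $r$ never have strictly opposite signs
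on the positive orthant of~$\R^C$. The kernel of $r$ meets the interior of the
orthant, and $w'\ne0$. Therefore $w'=\gamma r$ for some $\gamma>0$.

The scheme is thus a single block, with constant degree if it has degrees. It
accepts when $K_\theta(M)>0$ and rejects when $K_\theta(M)<0$. Here $\theta=0$
for an average block, $\theta=\pm\gamma$ for degree~0, and $\theta=\pm\infty$
for positive degree, with the plus sign for optimistic blocks. Consider a
single state with loops of colors $1$ and $-1$, taken with probabilities $q$
and $1-q$. There $K_\theta$ has the sign of $q-1/(1+e^\theta)$. So $\theta$ is
unique and does not depend on~$C$. Given any $M$, subtract from its colors a
number $t$ that is not among them. We find that $K_\theta(M)>t$ implies
$f(M)>t$, and that $K_\theta(M)<t$ implies $f(M)\le t$. Hence
$f(M)=K_\theta(M)$.

Conversely, for $0<\theta<\infty$ put
$f_\theta(\omega)=\sup\{t\mid\omega\in V_{\theta(r-t)}\}$. The sets
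$V_{\theta(r-t)}$ decrease with $t$, so rational $t$ suffice, and
$f_\theta(\omega)$ lies between the least and the greatest term of~$\omega$.
We have $\rho_{\theta(r-t)}(M)>1$ if and only if $K_\theta(M)>t$. By
Lemma~\ref{lem:burst} with $B=C$, it follows that $f_\theta(M)=K_\theta(M)$
and that $f_\theta$ is confined. So $f_\theta$ is a memoryless mean. For
$\theta<0$ take $f_\theta(\omega)=-f_{-\theta}(-\omega)$. For
$\theta\in\{0,\pm\infty\}$ take $\limsup_jf_{\theta_j}$, where
$\theta_j\to\theta$ are finite and nonzero. This payoff is confined, because
$K_{\theta_j}(M)\to K_\theta(M)$ for each of the finitely many recurrent
classes of an MDP. \qed
\end{proof}

For $\theta\neq0$ these payoffs are not priority mean payoffs, because they
are not determined by the frequencies of the colors. Indeed, $K_\theta$ is $0$
when the rewards $1$ and $-1$ alternate, and it is nonzero when they are drawn
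by independent fair coins.

\end{document}
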